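# Mirror Descent Is Gradient Descent Exactly When It Self-Stabilizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Garg showed that on a positive definite quadratic loss, mirror descent is gradient descent in other coordinates. We determine how far this equivalence extends. Consider a smooth, possibly nonconvex loss on $\mathbb R^n$ with a compact, nonresonant Morse–Bott critical set. We prove that mirror descent with step size $\eta$ is conjugate to gradient descent through a smooth embedding if and only if one explicit coefficient is positive at the minimizers where the mirror sharpness equals $2/\eta$. The conjugacy is exact and global, uses $O(n^2)$ dimensions, and turns mirror sharpness into ordinary sharpness at every critical point. The sign of the same coefficient decides whether mirror descent self-stabilizes, and it is negative on some diagonal linear networks. Extra dimensions cannot be avoided, even for strongly convex losses.

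## 1 Introduction

Gradient descent with step size $\eta$ often trains neural networks at the *edge of stability*, where the top Hessian eigenvalue stays near $2/\eta$ [CKLKT21]. The usual explanation is self-stabilization: oscillation along the top eigenvector produces a drift that lowers the sharpness [DNL23].

Wang and Garg [WG26] observed the same threshold for mirror descent, with curvature measured relative to the potential. Their main theorem says that on a positive definite quadratic loss, mirror descent is exactly gradient descent on another loss. They also showed that third derivatives can make the stabilization coefficient of their central flow negative. This leaves open whether the equivalence is peculiar to quadratics, and whether it has anything to do with self-stabilization.

We show that, away from resonances, failure of self-stabilization is the only obstruction to the equivalence.

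- In Section 4, we give a necessary and sufficient condition for mirror descent to be conjugate to gradient descent (Theorem 4). It allows nonconvex losses, manifolds of minimizers and large step sizes. When it fails, no smooth overparameterization helps (Theorem 6).
- In Section 4.2, we show that the theorem of [WG26] fails for semidefinite quadratics, and that extending it to strongly convex losses requires extra dimensions.
- In Section 5, we prove that the same condition governs the stability of the discrete iterates, and we evaluate it on diagonal linear networks.

### 1.1 Related Works

**Reparameterizing mirror descent.** In continuous time, Amid and Warmuth [AW20] wrote several mirror flows as gradient flows. Li, Wang, Lee and Arora [LWLA22] did so for all mirror flows, in higher dimension, using Nash's embedding theorem. Such maps do not commute with discretization, and the discrete equivalence of Ghai, Lu and Hazan [GLH22] is approximate. The exact discrete theorem of [WG26] is the closest to ours. The obstruction we find has no counterpart for flows.

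**Edge of stability.** For gradient descent, the drift along a manifold of minimizers is analyzed in [ALP22, Gan26, MV26]. Gan [Gan26] states a convergence theorem near what we call edge points, under an additional hypothesis on a Lyapunov coefficient. Our stability proof uses the mechanism of [DNL23] and, like [Gan26, MV26], a center manifold.

**Embedding dynamical systems.** Tao [Tao17] reduced an embedding problem for flows to a condition on a one-form, and our first step is a discrete analogue. Solving an equation to infinite order and then removing a flat error is the scheme of Sternberg [Ste58]. We also borrow Nash's idea of a free map [Nas56] and use colorings of fixed-point-free maps [AFV96, BC11].

## 2 Background

**Notation.** Let $E=\mathbb R^n$. The loss $L$ and the potential $\Phi$ are $C^\infty$ on $E$, and we write $H=\nabla^2L$ and $G=\nabla^2\Phi$. We assume that $G\succ0$ and that $\nabla\Phi$ is a bijection. The vector $\nabla^3f[u,v]$ is defined by $\langle\nabla^3f[u,v],w\rangle=D^3f[u,v,w]$. A function or differential form is *flat* on a set if it vanishes there together with all its derivatives.

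**Mirror descent.** The iterates are $x_{t+1}=Tx_t$, where
$$\nabla\Phi(Tx)=\nabla\Phi(x)-\eta\nabla L(x).\tag{MD}$$
The fixed points of $T$ form the critical set $\mathrm{Crit}$ of $L$, and there $DT=I-\eta G^{-1}H$. If $\lambda_1\ge\dots\ge\lambda_r$ are the nonzero eigenvalues of $G^{-1}H$ at a critical point, we call $\mu_i=1-\eta\lambda_i$ its *multipliers*. The point is *Morse–Bott* if, near it, $\mathrm{Crit}$ is a submanifold with tangent spaces $\ker H$.

**Mirror sharpness.** Following [WG26], the mirror sharpness $S(x)$ is the largest eigenvalue of $G^{-1}H$. When it is simple, let $u$ be its eigenvector with $\langle u,Gu\rangle=1$. Differentiating $Hu=SGu$ gives
$$\nabla S=\nabla^3L[u,u]-S\,\nabla^3\Phi[u,u].\tag{1}$$

## 3 Defining equivalence

**Definition 1 (Euclidean model).** Let $K\subseteq E$ be closed. A *Euclidean model near $K$* consists of a smooth proper embedding $h:E\to\mathbb R^N$ and a smooth loss $\widehat L:\mathbb R^N\to\mathbb R$ such that
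$$h(Tx)=h(x)-\eta\nabla\widehat L(h(x))\tag{2}$$
on a neighborhood of $K$. The model is *global* if $K=E$.

The map $h$ depends only on the current iterate. A global model therefore matches critical points with critical points, cycles with cycles, and convergent trajectories with convergent trajectories. The theorem of [WG26] says that if $L(x)=\frac12\langle x-x^\star,A(x-x^\star)\rangle$ with $A\succ0$, then $h=A^{-1/2}(\nabla\Phi-\nabla\Phi(x^\star))$ gives a global model.

**Definition 2 (Edge point).** An *edge point* is a Morse–Bott critical point at which $H\succeq0$, the eigenvalue $S=2/\eta$ is simple, and $\nabla S$ is not orthogonal to $\ker H$. Its *tangential stabilization coefficient* is
$$\beta_0:=\big\langle\nabla S,\ \Pi\,G^{-1}\nabla^3L[u,u]\big\rangle,$$
where $\Pi$ is the $G$-orthogonal projection onto $\ker H$.

Thus edge points are where a manifold of minimizers crosses the stability threshold transversally. For a quadratic potential, (1) gives $\beta_0>0$. In general, $\beta_0$ is the part of the coefficient $\beta^\Phi$ of [WG26] that comes from the zero eigenvalues in their spectral expansion.

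**Definition 3 (Regular point).** A Morse–Bott critical point is *regular* if:

- **(R1)** $\mu_i\ne0$ for all $i$, and $\mu_i\mu_j\ne1$ for $i\ne j$;
- **(R2)** either the $|\mu_i|$ are distinct, or $|\mu^\nu|\ne1$ for every nonzero $\nu\in\mathbb N^r$, where $\mu^\nu=\prod_i\mu_i^{\nu_i}$;
- **(R3)** if some $\mu_i=-1$, then the point is an edge point.

A Morse–Bott minimizer with $S<2/\eta$ is regular unless $1/\eta$ is an eigenvalue. If the $|\mu_i|$ are distinct and nonzero at an edge point, then all nearby critical points are regular.

## 4 Mirror descent as gradient descent

**Theorem 4 (Main theorem).** *Let $K\subseteq E$ be closed, for example $K=E$. Suppose that $K\cap\mathrm{Crit}$ is compact and that all critical points in a neighborhood of $K$ are regular. Then mirror descent has a Euclidean model near $K$ if and only if*
$$\beta_0>0\quad\text{at every edge point in }K.$$
*In that case one can take $N=(n+1)(11n+15)$. Moreover, at each critical point $x\in K$, the spectrum of $\nabla^2\widehat L(h(x))$ can be made to consist of the $n$ eigenvalues of $G^{-1}H$ and $N-n$ copies of their mean. In particular,*
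$$\lambda_{\max}\big(\nabla^2\widehat L(h(x))\big)=S(x).$$

Nothing is assumed away from the critical set, so $T$ may be noninvertible or chaotic. Without manifolds of critical points, the condition on $\beta_0$ is empty.

**Corollary 5.** *Suppose $L$ has finitely many critical points, all nondegenerate. Then for every potential, a global Euclidean model exists for all but countably many $\eta>0$. If the eigenvalues of $G^{-1}H$ are simple at each critical point, there are only finitely many exceptions.*

This covers every smooth strongly convex loss.

To prove Theorem 4, we reduce (2) to the exactness of the one-form $\langle h-h\circ T,dh\rangle$ and solve this equation to infinite order along the critical set. At edge points the linearized equation is singular at infinitely many orders. The lowest of these asks for a square root of $\beta_0$, and the quadratic terms of $T$ let us solve all the others. Additional coordinates then cancel the remaining error exactly.

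### 4.1 Overparameterization does not remove the obstruction

The necessity of $\beta_0>0$ holds in a stronger form. The weights may be a many-to-one function of the parameters trained by gradient descent.

**Theorem 6.** *Let $x^\star$ be an edge point. Let $F=\mathrm{id}-\eta\nabla\widehat L$, where $\widehat L$ is $C^3$ on $\mathbb R^N$ and $N$ is arbitrary. Suppose that $\mathcal W$ is a locally $F$-invariant $C^2$ submanifold through a critical point $p$ of $\widehat L$. Suppose also that $\pi:\mathcal W\to E$ is a $C^2$ submersion with $\pi(p)=x^\star$ and $\pi\circ F=T\circ\pi$ near $p$. Then $\beta_0(x^\star)>0$.*

### 4.2 What is special about positive definite quadratics

In the first two statements, $n\ge2$, $\Phi$ is any nonquadratic potential, and $\eta>0$ is given.

**Proposition 7 (Definiteness is needed).** *There is a positive semidefinite quadratic loss with no global Euclidean model in any dimension.*

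**Proposition 8 (Extra dimensions are needed).** *There is a smooth strongly convex loss with no global Euclidean model of dimension $N=n$, at step size $\eta$ or at any sufficiently close step size.*

The model of [WG26] does not depend on $\eta$. For analytic problems, this is possible only when a linear change of the dual coordinates already works.

**Proposition 9 (Models for many step sizes).** *Let $L$ and $\Phi$ be analytic, and let $x^\star$ be a nondegenerate critical point. A single pair $(h,\widehat L)$ can serve as a model near $x^\star$ for an open interval of step sizes if and only if some constant $P\succ0$ makes $PHG^{-1}$ symmetric on all of $E$. In that case $h=P^{1/2}\nabla\Phi$ gives a global model for every step size.*

The quadratic theorem is the case $P=A^{-1}$.

## 5 The same coefficient governs self-stabilization

Near an edge point, each $x$ is uniquely $y+w$, with $y$ a nearby minimizer and $w$ in the range of $G^{-1}H(y)$. We call $y$ the *base point* of $x$.

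**Proposition 10.** *Let $x^\star$ be an edge point.*

1. *If $\beta_0>0$, then $x^\star$ is Lyapunov stable, and every trajectory starting close enough converges to a local minimizer.*
2. *If $\beta_0<0$, then $x^\star$ is unstable. For some $c>0$, there are trajectories starting arbitrarily close to $x^\star$ along which the mirror sharpness of the base point rises monotonically past $2/\eta+c$.*

Consider an edge point with distinct nonzero $|\mu_i|$ and $\beta_0\ne0$. By Theorem 4 and Proposition 10, mirror descent is stable there if and only if it has a Euclidean model nearby.

### 5.1 Diagonal linear networks

**Proposition 11.** *Let $L(x)=\frac12(\sum_ia_ix_i^D-1)^2$ with $a_i>0$ and integer depth $D\ge2$. Consider minimizers with positive coordinates.*

1. *For $\Phi=\frac1p\|x\|_p^p$ with $p>1$, the coefficient $\beta_0$ has the sign of $2D-p$ at every edge point.*
2. *Let $n=D=2$, and let $\Phi$ be the hypentropy, so that $G^{-1}=\operatorname{diag}\big(\sqrt{x_i^2+\gamma^2}\big)$. If $0<\gamma^2|a_1^2-a_2^2|<\min_ia_i$, then every step size in some open interval has an edge point with $\beta_0<0$.*
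3. *For the $\ell_6$ potential with $n=D=2$ and $a_1=a_2=1$, some step sizes have edge points with $\beta_0<0<\beta^\Phi$.*

These statements are local, so the $\ell_p$ potential may be modified near the coordinate hyperplanes to meet our standing assumptions. Part 2 gives a failure of self-stabilization for a family of potentials used in the experiments of [WG26]. Part 3 shows that $\beta^\Phi>0$ does not guarantee stability.

## 6 Conclusion and future work

Exact equivalence with gradient descent extends from quadratics to losses with compact regular critical sets, subject to a single inequality at the edge of stability.

Our models depend on $\eta$, and we prove the sharpness identity only at critical points, whereas for quadratics it holds everywhere. We do not claim that $h(E)$ attracts gradient descent away from the minimizers. The smallest possible $N$, the resonant cases, and edges with a multiple top eigenvalue remain open.

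## References

- [AFV96] J. Aarts, R. Fokkink, H. Vermeer. Variations on a theorem of Lusternik and Schnirelmann. *Topology*, 1996.
- [ALP22] S. Arora, Z. Li, A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. ICML, 2022.
- [AW20] E. Amid, M. Warmuth. Reparameterizing mirror descent as gradient descent. NeurIPS, 2020.
- [BC11] R. Buzyakova, A. Chigogidze. Fixed-point free maps of Euclidean spaces. *Fund. Math.*, 2011. arXiv:1011.4990.
- [Car81] J. Carr. *Applications of Centre Manifold Theory*. Springer, 1981.
- [CKLKT21] J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR, 2021.
- [DNL23] A. Damian, E. Nichani, J. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. ICLR, 2023.
- [Gan26] E. Gan. A bifurcation theory framework for gradient descent on the edge of stability. arXiv:2606.15551.
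- [GLH22] U. Ghai, Z. Lu, E. Hazan. Non-convex online learning via algorithmic equivalence. NeurIPS, 2022.
- [LWLA22] Z. Li, T. Wang, J. Lee, S. Arora. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. NeurIPS, 2022.
- [MV26] L. MacDonald, R. Vidal. Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380.
- [Nas56] J. Nash. The imbedding problem for Riemannian manifolds. *Ann. of Math.*, 1956.
- [Ste58] S. Sternberg. On the structure of local homeomorphisms of Euclidean $n$-space, II. *Amer. J. Math.*, 1958.
- [Tao17] T. Tao. On the universality of potential well dynamics. *Dyn. Partial Differ. Equ.*, 2017.
- [Tou72] J.-C. Tougeron. *Idéaux de fonctions différentiables*. Springer, 1972.
- [WG26] V. X. Wang, V. Garg. Mirror descent at the edge of stability. arXiv:2611.29043.

## Appendix A: Deferred proofs

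Throughout the appendix, **$f'$ means $f\circ T$** and never denotes a derivative.

### A.1 Coordinates near the critical set

Let $Z$ be an open piece of $\mathrm{Crit}$ consisting of Morse–Bott points. For $y\in Z$, let $N_y$ be the range of $G^{-1}H$, and let $M$ be the restriction of $DT(y)$ to $N_y$. Write nearby points as $x=y+w$ with $w\in N_y$. In a local frame,
$$y'=y+Q(w)+O(|w|^3),\qquad w'=Mw+O(|w|^2),\qquad Q(w)=\tfrac12\Pi D^2T[w,w].\tag{3}$$

Put $s=\eta S(y)-2$. Near an edge point, $s$ is smooth, $ds\ne0$, and $\mu_1=-1-s$. At an edge point, differentiate (MD) twice along $u$. Since $DT\,u=-u$, the terms $\nabla^3\Phi[u,u]$ cancel, leaving $D^2T[u,u]=-\eta G^{-1}\nabla^3L[u,u]$. Hence
$$ds(Q(u))=-\tfrac12\eta^2\beta_0.\tag{4}$$

### A.2 Proof of Theorem 6

Let $\xi=\langle u(y),G(y)w\rangle$. By (3),
$$\xi'+\xi=-s\xi+O(|w|^2),\qquad s'-s=O(|w|^2).$$
Let $\hat u,\hat v\in T_p\mathcal W$ be the gradients along $\mathcal W$ of $f_1=\xi\circ\pi$ and $f_0=s\circ\pi$. They are nonzero because $\pi$ is a submersion. Extend $f_1$ and $f_0$ to a neighborhood of $p$ in $\mathbb R^N$, keeping these gradients at $p$.

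The matrix $DF(p)$ is symmetric and preserves $T_p\mathcal W$, so $DF\,\hat u=-\hat u$ and $DF\,\hat v=\hat v$. Since $D\pi$ intertwines $DF$ and $DT$, we obtain
$$D\pi\,\hat u=|\hat u|^2u,\qquad D\pi\,\hat v\in\ker H,\qquad ds(D\pi\,\hat v)=|\hat v|^2.$$

The functions $f_1\circ F+f_1$ and $f_0\circ F-f_0$ have zero gradient at $p$. Their Hessians on $T_p\mathcal W$ can therefore be computed either in $\mathbb R^N$ or through $\pi$. Evaluate the first on $(\hat u,\hat v)$ and the second on $(\hat u,\hat u)$. The second derivatives of $f_1$ and $f_0$ cancel, and with (4) we get
$$-\eta D^3\widehat L[\hat u,\hat u,\hat v]=-|\hat u|^2|\hat v|^2,\qquad-\eta D^3\widehat L[\hat v,\hat u,\hat u]=-\eta^2\beta_0|\hat u|^4.$$
The left sides are equal, so $\eta^2\beta_0=|\hat v|^2/|\hat u|^2>0$. ∎

### A.3 Proof of Theorem 4

Necessity is Theorem 6 with $\mathcal W=h(E)$ and $\pi=h^{-1}$.

For sufficiency, assume $\beta_0>0$ at the edge points in $K$, and put $K_0=K\cap\mathrm{Crit}$. Define
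$$\theta(h)=\langle h-h',dh\rangle=\tfrac12d|h|^2-\langle h',dh\rangle.$$
This form is additive over the coordinates of $h$. We use two lemmas, proved in A.4 and A.5.

**Lemma 12 (Solution to infinite order).** *On a neighborhood of $K_0$, there are a smooth embedding $h_0$ into $\mathbb R^{2(n+1)^2}$ and a smooth function $f_0$ such that $\theta(h_0)-df_0$ is flat on $\mathrm{Crit}$.*

**Lemma 13 (Flat errors).** *There is a neighborhood $V$ of $K_0$ with the following property. Every smooth one-form that is compactly supported in $V$ and flat on $\mathrm{Crit}$ equals $\langle k',dk\rangle$ for some smooth $k:E\to\mathbb R^{(n+1)(8n+9)}$.*

**Removing the error.** Multiply $h_0$ and $f_0$ by a cutoff with small compact support in $V$, equal to $1$ on an open set $V_0\supset K_0$. The closed set $\mathrm{Crit}\setminus V_0$ misses $K$. Multiply $\theta(h_0)-df_0$ by a cutoff equal to $1$ near $K$ and to $0$ near that set, and apply Lemma 13. Near $K$ we obtain
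$$\theta(h_0)+\theta(k)=d\big(f_0+\tfrac12|k|^2\big).$$

**Completing the embedding.** Choose a smooth $\tau\ge0$, equal to $1$ outside a compact set, whose zero set is a compact neighborhood of $K_0$ on which $h_0$ is an injective immersion. The closed set $X=K\cap\operatorname{supp}\tau$ contains no fixed point of $T$.

We use the following theorem [BC11, Proposition 2.9]. If $X\subseteq\mathbb R^n$ is closed and $T:X\to\mathbb R^n$ is continuous with no fixed point, then $X$ is covered by $n+3$ closed sets $X_a$ with $X_a\cap\overline{T(X_a)}=\emptyset$.

Separate $X_a$ and $\overline{T(X_a)}$ by disjoint open sets $U_a$ and $\widetilde U_a$. Then $O_a=U_a\cap T^{-1}\widetilde U_a$ contains $X_a$ and is disjoint from $TO_a$. Put $O_0=E\setminus K$. By a partition of unity, write $\tau=\sum_{a=0}^{n+3}\tau_a$ with $\operatorname{supp}\tau_a\subset O_a$, and let $e_a(x)=\tau_a(x)(1,x)$.

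The form $\langle e_a',de_a\rangle$ vanishes everywhere for $a\ge1$, and near $K$ for $a=0$. Therefore
$$h=(h_0,k,e_0,\dots,e_{n+3})$$
satisfies $\theta(h)=df$ near $K$, for a smooth function $f$ on $E$. The map $h$ has $(n+1)(11n+15)$ coordinates. Since $\sum_ae_a=(\tau,\tau x)$, it is proper, it determines $\tau$, and it smoothly determines $x$ where $\tau>0$. Where $\tau=0$, the block $h_0$ is an injective immersion. So $h$ is a proper embedding.

**Defining the loss.** Let $c=\frac1n\operatorname{tr}(G^{-1}H)$. For small $\mathbf n$ normal to $h(E)$ at $h(x)$, set
$$\eta\widehat L(h(x)+\mathbf n)=f(x)+\langle h(x)-h(Tx),\mathbf n\rangle+\tfrac\eta2c(x)|\mathbf n|^2,$$
and extend $\widehat L$ to $\mathbb R^N$ with a cutoff. The normal component of (2) holds by construction. The tangential component is the identity $df=\theta(h)$.

Differentiating (2) at a point of $K_0$ gives $\nabla^2\widehat L\,Dh=Dh\,G^{-1}H$. Thus the tangent space is invariant under $\nabla^2\widehat L$ and carries the spectrum of $G^{-1}H$. By symmetry the normal space is also invariant, and there the Hessian is $cI$. ∎

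### A.4 Proof of Lemma 12

Let $Z$ be a small relatively compact neighborhood of $K_0$ in $\mathrm{Crit}$, which we may shrink. By (R3), its edge points form the hypersurface $\Sigma=\{s=0\}$. We may assume that $\beta_0>0$ on $\Sigma$.

**Admissible triples.** Put $\vartheta(W)=\frac12(\langle W,dW'\rangle-\langle W',dW\rangle)$, so that
$$\theta(W)=\vartheta(W)+\tfrac12d\langle W-W',W\rangle.$$
Consider smooth maps $Y,W,g$ near $Z$ with values in $\mathbb R^{2n+2}$, $\mathbb R^{2n(n+1)}$ and $\mathbb R$. Call them *admissible* if
$$Y=Y_0(y)+O(|w|^2),\qquad W=A(y)w+O(|w|^2),\qquad g=O(|w|^3),$$
where:

- $Y_0$ is an injective immersion;
- $A^\top AM$ is symmetric;
- $A$ is *free*, meaning that the block matrix $[A,\partial_1A,\dots,\partial_dA]$ is injective in local coordinates $y_1,\dots,y_d$ on $Z$.

Freeness is unaffected by multiplying $A$ on the right by an invertible matrix function. By (3) and the symmetry condition, the *error*
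$$\mathcal E=\theta(Y)+\vartheta(W)-dg$$
has coefficients $O(|w|^2)$. It suffices to make $\mathcal E$ flat on $Z$, for then $h_0=(Y,W)$ works.

Adding $k$ to $Y$ changes the error by
$$\langle k-k',d(Y+k)\rangle+\langle Y-Y',dk\rangle.\tag{5}$$
Whenever we add $l$ to $W$, we also add $\frac12(\langle W,l'\rangle-\langle W',l\rangle)$ to $g$. The error then changes by
$$\langle l,dW'\rangle-\langle l',dW\rangle+\vartheta(l).\tag{6}$$
The addition to $g$ is $O(|w|^3)$ if $l=O(|w|^2)$, or if $l$ rescales $A$ on one eigenline of $M$. These are the only cases we use.

**Weights.** We expand along $\Sigma$ or along $Z$. Coordinates normal to the submanifold, and their differentials, have weight $1$. Coordinates along it, and their differentials, have weight $0$. A term of a one-form is *vertical* if its differential is normal, and *horizontal* otherwise. Neither $d$ nor composition with $T$ lowers the weight.

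**Two algebraic facts.** At a point of $Z$, take eigencoordinates $w_i$ for $M$ that are orthonormal for $A^\top A$. Let $e_i$ denote the standard basis vectors.

**(a)** *If $|\nu|\ge3$, every form $w^{\nu-e_i}dw_i$ is a linear combination of $d(w^\nu)$ and the forms $\langle Mp-p\circ M,dw\rangle$ with $p=w^{\nu-e_j}e_j$.*

Indeed, the last form equals $(\mu_j-\mu^{\nu-e_j})w^{\nu-e_j}dw_j$. Suppose this factor vanishes for two indices $i\ne j$. Then $\mu_i^2=\mu^\nu=\mu_j^2$, so $|\mu_i|=|\mu_j|$ and $|\mu^{\nu-e_i-e_j}|=1$, contradicting (R2). Thus at most one basis form is missed, and $d(w^\nu)$ supplies it.

**(b)** *Let $|\nu|=m\ge2$, and exclude even powers of $w_1$ at points of $\Sigma$. Then*
$$w^\nu=k-k\circ M+\langle q,Mw\rangle-\langle q\circ M,w\rangle$$
*for homogeneous polynomials $k$ and $q$ of degrees $m$ and $m-1$, with $q=0$ if $m=2$.*

If $\mu^\nu\ne1$, take $k=w^\nu/(1-\mu^\nu)$. By (R1) and (R3), this covers $m=2$. If $\mu^\nu=1$, some $i$ with $\nu_i>0$ has $\mu_i\ne\pm1$, and $q=w^{\nu-e_i}e_i$ produces $(\mu_i-\mu_i^{-1})w^\nu\ne0$.

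**Step 1: the initial triple.** By (4), the vector field $Q(u)$ is transverse to $\Sigma$. Let $\zeta$ be the projection onto $\Sigma\subset\mathbb R^n$ along its flow lines. Then $(\zeta,s)$ parametrizes $Z$ near $\Sigma$. Put
$$Y_0=(\chi_1\zeta,\ \chi_1s,\ \chi_2y,\ \chi_2).$$
Here $\chi_2$ vanishes near $\Sigma$, while $\chi_1$ is supported close to $\Sigma$ and equals $1$ near $\{\chi_2=0\}$. This is an injective immersion.

Choose a smooth $\kappa>0$ on $Z$ with $\kappa^2=-2\,ds(Q(u))$ near $\Sigma$. **This is where $\beta_0>0$ is used.** Let $\Pi_1$ be the $G$-orthogonal projection onto $u$. Let $\omega$ be a smooth function supported close to $\Sigma$ and equal to $\pi/2$ near it. Define
$$\iota w=\big(G^{1/2}(w-(1-\cos\omega)\Pi_1w),\ \sin\omega\,G^{1/2}\Pi_1w\big),\qquad\sigma=\frac{(1,y)}{|(1,y)|},\qquad A=\kappa\,\sigma\otimes\iota.$$
Then $A^\top A=\kappa^2G$ on $N_y$. The map $A$ is free because $\sigma,\partial_1\sigma,\dots,\partial_d\sigma$ are linearly independent. So $(Y_0,Aw,0)$ is admissible.

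On $\Sigma$, the $|\mu_i|$ are distinct by (R2), and $|\mu_i|<1$ for $i>1$. Near $\Sigma$ the eigencoordinates are therefore smooth and unique up to sign. All choices below can be made independently of these signs, by taking least-norm solutions. Near $\Sigma$, the second block of $W$ is $W^{(1)}=w_1\mathbf e$, where $\mathbf e(y)$ is a unit vector, and the first block involves only $w_2,\dots,w_r$. On $\{w_2=\dots=w_r=0\}$ we have
$$\zeta'=\zeta+O(w_1^3),\qquad s'=s-\tfrac12w_1^2+O(w_1^3),\qquad w_1'=-(1+s)w_1+O(w_1^2).\tag{7}$$
Thus $\theta(Y)$ contributes $\frac12w_1^2\,ds$ to the error, and $\vartheta(W)$ contributes $\frac12w_1^2\,d\mu_1=-\frac12w_1^2\,ds$. The initial error has no term $w_1^2\,ds$ or $w_1^2\,d\zeta$.

**Step 2: flatness on $\Sigma$.** The normal coordinates are now $(s,w)$. Call a term *resonant* if it is a multiple, by a function of $\zeta$, of
$$s^aw_1^{2c-1}dw_1,\qquad s^aw_1^{2c}\,ds,\qquad\text{or}\qquad s^aw_1^{2c}\,d\zeta,\qquad c\ge1.$$
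Suppose $\mathcal E$ has weight at least $m$, as it does for $m=2$. We remove its weight-$m$ part in five moves. Each move changes $\mathcal E$ only in weights $\ge m$ and does not restore terms removed by earlier moves.

*(i) Resonant vertical terms.* Since $\mathcal E=O(|w|^2)$, the resonant $dw_1$ terms have $c\ge2$. We trade them for $ds$ terms by changing $g$. For $m=2$ there are no vertical terms. For $m=3$ the only candidate is $w_1^2\,ds$. It is absent initially, and by (5) the correction at $m=2$ changes vertical terms only in weights $\ge4$.

Now let $m\ge4$ and $a+2c+1=m$. Add $l=\psi\mathbf e$ to $W^{(1)}$, where $\psi=\phi(\zeta)s^aw_1^{2c-1}$. Rewrite (6) as
$$\langle l,d(W^{(1)\prime}+W^{(1)})\rangle-\langle l'+l,dW^{(1)}\rangle+\vartheta(l).$$
The functions $l$, $l'+l$ and $W^{(1)\prime}+W^{(1)}$ have weights at least $m-2$, $m-1$ and $2$. So the change has weight at least $m$. The form
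$$\vartheta(l)=\tfrac12\big(\langle l,d(l'+l)\rangle-\langle l'+l,dl\rangle\big)$$
has weight at least $2m-3>m$.

To read off the resonant vertical terms, restrict to the $(s,w_1)$-plane and keep the part that is even under $w_1\mapsto-w_1$. On this plane, the odd quadratic part of $W^{(1)\prime}+W^{(1)}$ is $-sw_1\mathbf e$, because any odd quadratic term of $W^{(1)}$ itself cancels in the sum. By (7), the odd part of $\psi'+\psi$ in weight $m-1$ is
$$\phi\big(\tfrac a2s^{a-1}w_1^{2c+1}-(2c-1)s^{a+1}w_1^{2c-1}\big).$$
The resonant vertical change is therefore
$$\phi\Big(-s^aw_1^{2c}\,ds+(2c-2)s^{a+1}w_1^{2c-1}dw_1-\tfrac a2s^{a-1}w_1^{2c+1}dw_1\Big).$$
After changing $g$ by terms divisible by $w_1^4$, this becomes
$$-\phi\left[\Big(1+\frac{(c-1)(a+1)}c\Big)s^aw_1^{2c}-\frac{a(a-1)}{4(c+1)}s^{a-2}w_1^{2c+2}\right]ds.$$
The system is triangular with nonzero diagonal. Treating $c=1,2,\dots$ in turn removes all resonant vertical terms.

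*(ii) Other $dw$ terms.* Apply (a), adding $l=s^aAp$ to $W$ and a multiple of $s^aw^\nu$ to $g$. By (6), the correction $l$ contributes $s^a\langle Mp-p\circ M,dw\rangle$ to the vertical part of weight $m$. The only new vertical term of that weight is a multiple of $s^{a-1}w^\nu ds$, which is nonresonant.

*(iii) Other $ds$ terms.* A remaining term $\phi\,s^aw^\nu ds$ has $\mu^\nu\ne1$ on $\Sigma$. By (5), we remove it by adding $-\phi\,s^aw^\nu/(1-\mu^\nu)$ to the $s$-coordinate of $Y$.

*(iv) Resonant horizontal terms.* There are none for $m=2$, by Step 1. For $m=a+2c\ge3$, add $k=s^{a+1}w_1^{2c-2}X(\zeta)$ to the $\zeta$-block of $Y$, where $X$ is a vector field tangent to $\Sigma$. Then $k-k'$ has weight at least $m$, and (5) equals $\langle k-k',d\zeta\rangle$ up to higher weight. By (7), its resonant part is
$$\Big(\tfrac{a+1}2s^aw_1^{2c}-(2c-2)s^{a+2}w_1^{2c-2}\Big)\langle X,d\zeta\rangle.$$
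Treat $c$ in decreasing order. The second term vanishes at $c=1$, so all these terms are removed.

*(v) Other horizontal terms.* Argue as in (iii), using the $\zeta$-block of $Y$.

The corrections at stage $m$ have weight at least $m-2$. Sum them as in Borel's lemma, after multiplying by cutoffs in $s^2+|w|^2$ whose supports shrink sufficiently fast. The resulting error is flat on $\Sigma$.

The resulting triple is admissible. The map $Y_0$ changes only through (iv), by cut-off multiples of $s^j$ with $j\ge2$. This change can be made arbitrarily small in $C^1$, so $Y_0$ remains an injective immersion near $K_0$. The map $A$ changes only through (i), by a factor close to $1$ on the first eigenline. This preserves symmetry and freeness.

**Step 3: flatness on $Z$.** Now use weights along $Z$. Suppose $\mathcal E$ is flat on $\Sigma$ and has weight at least $m\ge2$.

Its vertical part of weight $m$ vanishes if $m=2$. For $m\ge3$, fact (a) gives a surjective map of vector bundles over $Z$, and this map has a smooth right inverse. By (6), adding $l=Ap$ to $W$ and a homogeneous term of degree $m$ to $g$ removes the vertical part. The form $\vartheta(l)$ has weight at least $2m-2>m$.

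Next add homogeneous terms $k$ of degree $m$ to $Y$ and $l$ of degree $m-1$ to $W$, with $A^\top l=0$, and with $l=0$ if $m=2$. Admissibility lets us prescribe $k_a=\langle k,\partial_aY_0\rangle$ and $q_a=(\partial_aA)^\top l$ freely. By (5) and (6), the change in weight $m$ is
$$\sum_a\big(k_a-k_a\circ M+\langle q_a,Mw\rangle-\langle q_a\circ M,w\rangle\big)\,dy_a.$$
By (b), this cancels the horizontal part locally and smoothly, apart from the monomial $w_1^m$ near $\Sigma$ when $m$ is even. For that monomial we divide by $1-(1+s)^m$. This function has a simple zero on $\Sigma$, where the numerator is flat, so the quotient is smooth and flat. The equation is pointwise linear in $(k,l)$, so a partition of unity on $Z$ joins the local solutions.

All these corrections are flat on $\Sigma$ and leave $Y_0$ and $A$ unchanged, so the induction continues. A second Borel sum makes $\mathcal E$ flat on $Z$. ∎

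### A.5 Proof of Lemma 13

Let $\delta(x)=\operatorname{dist}(x,\mathrm{Crit})$. By (R1), $T$ is a diffeomorphism between two neighborhoods of $K_0$. On a smaller neighborhood $V$, the maps $T^j$ with $|j|\le2$ are bi-Lipschitz and satisfy $\delta(T^jx)\asymp\delta(x)\asymp|w|$.

**Displacement.** After shrinking $V$,
$$|T^jx-x|\ge c\,\delta(x)^2,\qquad j=1,2.\tag{8}$$
This follows from (3) wherever $M^j-I$ is invertible, which leaves the case $j=2$ near $\Sigma$. Fix a small $\epsilon_0$. If $|(w_2,\dots,w_r)|\ge\epsilon_0|w|$, then $T^2$ moves these coordinates by at least a constant times $|w|$. Otherwise (3) and (7) give $s\circ T^2-s\le-\frac12|w|^2$.

**Coloring.** Let $\alpha$ be the given form, and let $C=\operatorname{supp}\alpha\setminus\mathrm{Crit}$. Call $x,\tilde x\in C$ *$\epsilon$-adjacent* if $|\tilde x-T^jx|\le\epsilon\delta(x)^2$ for some $j\in\{1,2\}$, or if the same holds with the points exchanged. The points adjacent to $x$ lie in four balls of radius $O(\epsilon\delta(x)^2)$, centered at $T^{\pm1}x$ and $T^{\pm2}x$. Call a coloring of $C$ *good* if, for some $\epsilon>0$, any two $\epsilon$-adjacent points have different colors. We claim that there is a good coloring with $8n+9$ colors.

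Lebesgue's brick tiling is a periodic partition of $\mathbb R^n$ into boxes such that every sufficiently small set meets at most $n+1$ boxes. Cut each shell $\{2^{-i-1}<\delta\le2^{-i}\}$ by this tiling, scaled by $\epsilon4^{-i}$, and call the pieces *$\epsilon$-tiles*. For small $\epsilon$, (8) shows that no tile contains two $\epsilon$-adjacent points. Each tile is adjacent to a bounded number of others. Greedy coloring of the tiles thus gives a good coloring with finitely many colors.

Suppose a good coloring uses $R>8n+9$ colors. Make it constant on very fine tiles, using the color of one point of $C$ in each tile. It remains good. For much smaller $\epsilon$, each of the four balls above meets at most two shells, hence at most $2(n+1)$ tiles. Every point is then adjacent to at most $8n+8$ colors. Give each point of color $R$ a smaller color to which it is not adjacent. No two recolored points are adjacent, so the result is good. Repeating this proves the claim.

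Let $O_a$ be the union of the balls $B(x,\epsilon\delta(x)^2)$ over the points $x$ of color $a$. For small $\epsilon$, the sets $O_a$, $TO_a$ and $T^2O_a$ are pairwise disjoint. A Whitney partition of unity, at scale a still smaller multiple of $\delta^2$, gives smooth functions $\rho_a,\chi_a$ on $E\setminus\mathrm{Crit}$ such that:

- both are supported in $O_a$, and $\chi_a=1$ near $\operatorname{supp}\rho_a$;
- $\sum_a\rho_a=1$ on $C$;
- each derivative is bounded by a constant times a power of $1/\delta$.

Their products with functions flat on $\mathrm{Crit}$ extend to smooth flat functions on $E$.

**The new coordinates.** Write $\alpha=\sum_j\alpha_jdx_j$. By Tougeron's lemma [Tou72, Lemme V.2.4], finitely many functions flat on a closed set have a common flat factor $\varphi$, positive off that set, with flat quotients. Hence
$$\alpha=\sum_{j=1}^n\frac{\alpha_j}\varphi\,d(\varphi x_j)-\frac{\sum_j\alpha_jx_j}\varphi\,d\varphi=:\sum_{j=0}^np_j\,dq_j,$$
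where all $p_j$ and $q_j$ are flat on $\mathrm{Crit}$, and each $p_j$ is supported in $\operatorname{supp}\alpha$. Define
$$k_{aj}=\chi_aq_j+(\rho_ap_j)\circ T^{-1},$$
using the local inverse of $T$ and extending by zero.

On $O_a$ we have $k_{aj}=\chi_aq_j$ and $k_{aj}'=\rho_ap_j$. On $TO_a$ we have $k_{aj}'=0$. Elsewhere $dk_{aj}=0$. Thus $k_{aj}'\,dk_{aj}=\rho_ap_j\,dq_j$ on all of $E$, and summing over $a$ and $j$ gives $\alpha$. ∎

### A.6 Proof of Corollary 5

At each critical point, exclude the step sizes $1/\lambda_i$, $2/\lambda_i$ and $1/\lambda_i+1/\lambda_j$. Then (R1) and (R3) hold, and there are no edge points. For each $\nu\ne0$, the equation $\prod_i(1-\eta\lambda_i)^{2\nu_i}=1$ has finitely many roots, so (R2) fails for at most countably many $\eta$. If the eigenvalues are simple, the $|\mu_i|$ are distinct unless $\eta(\lambda_i+\lambda_j)=2$ for some $i\ne j$. Apply Theorem 4 with $K=E$. ∎

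### A.7 Proof of Proposition 7

Choose $x^\star$ with $D^3\Phi(x^\star)\ne0$. As observed in [WG26], a nonzero cubic form is odd and hence nonconstant on the connected unit sphere. So there are $G(x^\star)$-orthonormal vectors $u,v$ with $D^3\Phi[u,u,v]\ne0$. Let
$$L(x)=\eta^{-1}\langle G(x^\star)u,x-x^\star\rangle^2.$$
Then $S(x^\star)=2/\eta$ and $v\in\ker H$, and $\langle\nabla S,v\rangle\ne0$ by (1). Thus $x^\star$ is an edge point. Since $\nabla^3L=0$, we have $\beta_0=0$, and Theorem 6 rules out a model. ∎

### A.8 Proof of Proposition 8

We construct a two-cycle whose return map has nonreal eigenvalues.

There are points $a,b$ at which $G(a)$ and $G(b)$ are not proportional. Otherwise $G=c(x)G_0$, and the symmetry of $D^3\Phi$ forces $c$ to be constant when $n\ge2$. After a linear change of coordinates, $G(a)=I$ and $G(b)^{-1}=C=\operatorname{diag}(c_i)$ with $c_1\ne c_2$.

Choose a $2\times2$ matrix $R_0$ with trace $3$, determinant $1$, and $c_1(R_0)_{11}+c_2(R_0)_{22}=0$. Then $R=R_0\oplus I$ equals $B\Lambda B^{-1}$ with $\Lambda$ positive and diagonal. So $R=P_aP_b$, where $P_a=BB^\top$ and $P_b=B^{-\top}\Lambda B^{-1}$ are positive definite. The leading block of $CR$ has zero trace and positive determinant, hence nonreal eigenvalues. Rescale $P_a$ so that $CP_aP_b$ has spectral radius less than $1$.

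Since $\langle\nabla\Phi(a)-\nabla\Phi(b),a-b\rangle>0$, there are affine functions $\ell_a,\ell_b$, with gradients $-\nabla\Phi(b)$ and $-\nabla\Phi(a)$, such that $\ell_a(a)>\ell_b(a)$ and $\ell_b(b)>\ell_a(b)$. For small $\epsilon$, put
$$\psi_a(x)=\ell_a(x)+\epsilon\sqrt{\epsilon^2+\langle x-a,(P_a-\epsilon I)(x-a)\rangle}+\tfrac\epsilon2|x-a|^2,$$
and define $\psi_b$ in the same way. Let
$$\psi=\tfrac12\big(\psi_a+\psi_b+m(\psi_a-\psi_b)\big),$$
where $m$ is smooth, convex, and equal to $|\cdot|$ outside a small interval. Then $\psi$ is strongly convex. It equals $\psi_a$ near $a$ and $\psi_b$ near $b$, so its Hessians at these points are $P_a$ and $P_b$.

Take $L=(\Phi+\psi)/\eta$, so that $\nabla\Phi(Tx)=-\nabla\psi(x)$. Then:

- $T$ exchanges $a$ and $b$, and $D(T^2)(b)=CP_aP_b$;
- $DT$ is invertible on a closed ball containing the cycle and the minimizer in its interior;
- all eigenvalues of $DT$ at the minimizer are negative.

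The attracting cycle, its nonreal eigenvalues, and the last two properties persist when the step size changes slightly.

Suppose a model with $N=n$ exists. The symmetric matrix
$$J(x)=I-\eta\nabla^2\widehat L(h(x))=Dh(Tx)\,DT(x)\,Dh(x)^{-1}$$
is invertible on the ball and negative definite at the minimizer. It is therefore negative definite on the whole ball. So $D(T^2)$ at the cycle is similar to a product of two negative definite matrices. Such a product has real spectrum, which is a contradiction. ∎

### A.9 Proof of Proposition 9

Use the coordinate $z=\nabla\Phi(x)-\nabla\Phi(x^\star)$. Mirror descent is then $z\mapsto z-\eta F(z)$, where $F$ is analytic and $DF=HG^{-1}$.

If $PDF$ is symmetric, then $PF=\nabla f$ for some $f$. The map $h=P^{1/2}z$ and the loss $\widehat L=f\circ P^{-1/2}$ satisfy (2) for every $\eta$. A translation gives the stated $h$.

Conversely, suppose that $h(z-\eta F(z))=h(z)-\eta\nabla\widehat L(h(z))$ near $0$ for an interval of step sizes. Put $B=DF(0)$, which is invertible, and $C=Dh(0)$. Suppose $h$ has a first nonzero homogeneous Taylor term $h_m$ of degree $m\ge2$. Comparing terms of degree $m$ shows that $h_m(z-\eta Bz)$ is affine in $\eta$. Its $\eta^m$ coefficient $h_m(-Bz)$ must then vanish, a contradiction.

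So $h=h(0)+Cz$ and $\nabla\widehat L\circ h=CF$, up to terms flat at $0$. With $P=C^\top C\succ0$, we get $\nabla(\widehat L\circ h)=PF$ up to flat terms. The skew part of $PDF$ is analytic and flat at $0$, so it vanishes identically. ∎

### A.10 Proof of Proposition 10

The eigenvalues of $DT(x^\star)$ other than $\pm1$ lie inside the unit disc. The center manifold theorem [Car81, §2.8] gives a locally invariant $C^4$ manifold, tangent to $\ker H\oplus\mathbb Ru$ and containing all nearby fixed points. If $x^\star$ is stable on this manifold, then it is stable in $E$, and every nearby orbit is asymptotic to an orbit on the manifold. It therefore suffices to work there.

Use the coordinates $(y,\xi)$ of A.2. Since $\mu_1^2\ne\mu_1$, a substitution $\xi\mapsto\xi+c(y)\xi^2$ gives $\xi'=-(1+s)\xi+O(\xi^3)$. Put $v=\xi^2$ and $\Delta f=f'-f$. By (3) and (4),
$$\Delta v=v\big(2s+O(s^2+v)\big),\qquad\Delta s=-bv,\qquad\Delta y=O(v),$$
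where $b$ is continuous and equals $b_0=\eta^2\beta_0/2$ at $x^\star$. In particular, $|\Delta y|+|\Delta v|\le C|\Delta s|$ when $b_0\ne0$.

**The case $b_0>0$.** Put $\phi(s)=2s^2/b_0$ for $s\ge0$ and $\phi(s)=s^2/(2b_0)$ for $s\le0$. Then $2s-b_0\,\partial_s\phi\le-|s|$. Let
$$U=(1+Rs)v+\phi(s).$$
In a neighborhood where $R|s|\le0.1$, $|b/b_0-1|\le0.1$ and $v'\ge v/2$,
$$\Delta U=(1+Rs)\Delta v+Rv'\Delta s+\Delta\phi\le v\big(-0.4|s|+C(s^2+v)-0.4Rb_0v\big),$$
with $C$ independent of $R$. Taking $R$ large and then the neighborhood small gives $\Delta U\le0$.

So $s$ and $v$ stay small as long as the orbit remains in the neighborhood. Since $s$ is monotone, the total motion of $y$ up to time $t$ is at most $C(s_0-s_t)$, which is also small. Hence the orbit never leaves, $y_t$ converges, and $\sum_tv_t<\infty$.

**The case $b_0<0$.** Fix a small box $|y-x^\star|\le\epsilon$, $v\le\epsilon$, and start close to $x^\star$ with $s_0,v_0>0$. Inside the box, $s$ increases and $v$ stays positive. If the orbit stayed forever, then $\sum_tv_t<\infty$. Since $s_t\ge s_0$, we would then have $\Delta v>0$ for all large $t$, contradicting $v_t\to0$. So the orbit exits. At that time $s\ge\epsilon/(2C)$, because $|\Delta y|+|\Delta v|\le C\Delta s$. ∎

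### A.11 Proof of Proposition 11

Write $L=\frac12\rho^2$ and $G^{-1}=\operatorname{diag}(m_i)$. On $\{\rho=0\}$ we have $H=\nabla\rho\nabla\rho^\top$ and $u=G^{-1}\nabla\rho/\sqrt S$. For $v\in\ker H$, this gives
$$S=D^2\sum_ia_i^2x_i^{2D-2}m_i,\qquad\langle\nabla^3L[u,u],v\rangle=2D^2(D-1)\sum_ia_i^2x_i^{2D-3}m_iv_i.$$

**Part 1.** Here $m_i=x_i^{2-p}/(p-1)$. If $p=2D$, then $S$ is constant on the minimizers, so there are no edge points. Otherwise
$$\langle\nabla^3L[u,u],v\rangle=\frac{2(D-1)}{2D-p}\langle\nabla S,v\rangle\quad\text{on }\ker H,$$
and hence $\beta_0=\frac{2(D-1)}{2D-p}\|\Pi G^{-1}\nabla S\|_G^2$.

**Part 2.** Take $v=\big(1/(a_1x_1),-1/(a_2x_2)\big)$. Then $\beta_0$ has the sign of
$$(a_1m_1-a_2m_2)\Big(3(a_1m_1-a_2m_2)-\gamma^2\big(a_1/m_1-a_2/m_2\big)\Big).$$
The first factor is strictly monotone along the positive arc of minimizers, and the hypothesis on $\gamma$ makes it change sign. At its zero, the second factor equals $-\gamma^2(a_1^2-a_2^2)/(a_1m_1)\ne0$. So the product is negative on an adjacent arc. The second factor is a positive multiple of $\langle\nabla S,v\rangle$, so $S$ is strictly monotone on that arc. Its points are edge points for the step sizes $\eta=2/S$, which fill an open interval.

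**Part 3.** Since $H$ has rank one, the spectral expansion of [WG26] reads
$$\beta^\Phi=\beta_0+\langle\nabla S,u\rangle^2.$$
At the minimizer with $x_1=x_2$, the expression for $\beta_0$ vanishes by symmetry. There (1) gives $\langle\nabla S,u\rangle=(5-p)Su_1/x_1$, which is nonzero for $p=6$. Nearby minimizers with $x_1\ne x_2$ are edge points for $\eta=2/S$. They have $\beta_0<0$ by Part 1 and $\beta^\Phi>0$ by continuity. ∎
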